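# One Chord per Round: A Short Proof of the BTSP-MSR Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Hata & Niwa (2026) introduced BTSP-MSR, a solver that places a circulant network topology on physical nodes so as to keep the Bottleneck Communication Delay (BCD) small. Their main result bounds the BCD by the bottleneck of a tour times a topology term $g$, which gives the approximation ratio $2\min g$. We prove this result, exactly as stated, in a few lines and without their three auxiliary lemmas. The idea is to select the slowest edge of each round before estimating anything. The same selection yields their square-root ratio for Euclidean delays. Their proof of that refinement uses two conditions missing from its formal statement. We make both explicit and show that neither can be dropped.

## 1. Introduction

In synchronous decentralized learning, a communication round lasts as long as its slowest link. When delays are heterogeneous, the training time therefore depends on how the virtual nodes of the network (NW) topology are assigned to physical nodes. Finding the best assignment is NP-hard already for the ring, where it is the Bottleneck Traveling Salesman Problem (BTSP).

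Hata & Niwa (2026) treat all circulant topologies with one solver, BTSP-MSR. Their analysis gives an upper bound on the BCD (their Theorem 1), the resulting approximation ratio (Theorem 2), and a Euclidean refinement (Theorem 3). It works with whole edge sets. They reparametrize these sets, bound the objective before relabeling, identify the relabeled graph as a circulant, transfer the objective to that graph, and handle reversed edges separately.

In this paper, we observe that none of these transformations is needed. For a fixed assignment, only one edge per round contributes to the BCD, and that edge is a chord of the tour. It suffices to bound the lengths of these chords.

The paper makes three contributions.

**A Short Proof of the Guarantees (Sec. 4.1–4.2).** Each theorem follows from one lemma, whose proof is three sentences, and a one-line estimate for a chord.

**A Direct Argument for Exponential Graphs (Sec. 4.3).** For the exponential and 1-peer exponential graphs, every assignment has ratio at most $\lceil\log_2 n\rceil$. For $n\ge87$, this implies both approximation ratios with no tour and no probabilistic assumption.

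**The Conditions of the Euclidean Refinement (Sec. 5).** Two small examples show that the formal statement of Theorem 3 fails without the conditions used in its proof.

## 2. Problem Formulation

**(a) Bottleneck Communication Delay.** Let $V=\mathbb Z_n$, and let $[x]\in\{0,\dots,n-1\}$ denote the residue of $x$. The delay $d(p,q)\ge0$ between distinct physical nodes is symmetric and obeys the triangle inequality.

A topology is a list $\mathcal S=(S^{(0)},\dots,S^{(\tau-1)})$ of nonempty subsets of $\{1,\dots,n-1\}$. Round $l$ uses the edges $E^{(l)}=\{(i,j):[j-i]\in S^{(l)}\}$. We write $|\mathcal S|=\sum_l|S^{(l)}|$ and $\operatorname{avg}_l=\frac1\tau\sum_{l=0}^{\tau-1}$.

An assignment $\pi$ is a bijection from $V$ to the physical nodes. Its BCD, and its bottleneck when read as a tour, are

$$
\varphi(\pi)=\operatorname{avg}_l\max_{(i,j)\in E^{(l)}}d(\pi(i),\pi(j)),
\qquad
B(\pi)=\max_{i\in V}d(\pi(i),\pi(i+1)).
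$$

Their minima over $\pi$ are denoted by $\varphi^*$ and $B^*$.

**(b) The Topology Term.** For $c$ coprime to $n$, let $\sigma_c(i)=[ci]$ and

$$
\sigma_cS^{(l)}=\{w(cs):s\in S^{(l)}\},
\qquad
g(\sigma_c\mathcal S)=\operatorname{avg}_l\max\sigma_cS^{(l)}.
$$

Hata & Niwa measure skip widths first by $w(x)=[x]$ and later by the sharper $w(x)=\min\{[x],[-x]\}$. Everything below holds for either convention, since both satisfy $w(x)\equiv\pm x\pmod n$. We fix a minimizer $c^*$ of $g(\sigma_c\mathcal S)$ and call the minimum $g^*$.

**(c) BTSP-MSR.** The first stage obtains a tour $\pi_1$ with $B(\pi_1)\le2B^*$. The second stage returns the assignment $\pi^*$ of least BCD among the $\pi_1\circ\sigma_c$. In particular,

$$
\varphi(\pi^*)\le\varphi(\pi_1\circ\sigma_{c^*}).\tag{1}
$$

## 3. Related Works

**(a) The Original Analysis.** The solver and the bounds of Theorems 1–3 are due to Hata & Niwa (2026), whose proof is the only earlier one we know. We keep their elementary estimates: the triangle inequality along the tour, the expansion of a squared norm, Jensen's inequality and the union bound. The passage from Theorem 1 to Theorem 2 is also theirs. What we remove is the reduction to these estimates, namely their Lemmas 1–3 and both steps of their proof of Theorem 1.

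**(b) BTSP Solvers.** The first stage of BTSP-MSR is the algorithm of Parker & Rardin (1984). For $n\ge3$, it finds a 2-connected spanning graph $H$ whose largest delay is as small as possible. It then returns a tour whose consecutive nodes are at most two edges apart in $H$. An optimal tour is itself 2-connected, so all edges of $H$ have delay at most $B^*$. We use this description only to check that their tour meets a hypothesis of Theorem 3.

**(c) Graph Embeddings.** Charging a path of $s$ edges at most $s$ times the bottleneck is the standard device of Hochbaum & Shmoys (1986). For $\tau=1$ and the sharper convention, $g$ is the dilation of an embedding into a cycle (Hromkovič et al., 1991). Sec. 4.3 uses the binary routing that motivates exponential graphs (Assran et al., 2019; Ying et al., 2021). It also uses a variant of the classical lower bound on bandwidth in terms of diameter (Chinn et al., 1982).

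## 4. Proposed Proof

We first express the BCD through chords of the tour (Sec. 4.1) and then derive the approximation ratios (Sec. 4.2). Theorems 1–3 keep their original numbers. Their complete proofs form Appendix B.

### 4.1. BCD Upper Bound from Bottleneck Chords

Call the pair $\pi(i),\pi(i+s)$ a *chord of width $s$* of the tour $\pi$. Under $\pi\circ\sigma_c$, an edge $(i,j)$ joins the tour positions $ci$ and $cj$, so it is a chord of width $w(cj-ci)$. We apply this only to the slowest edge of each round.

**Lemma 1** (One Chord per Round). *For every assignment $\pi$ and every $c$ coprime to $n$, there are $i_l\in V$ and $s_l\in\sigma_cS^{(l)}$ such that*

$$
\varphi(\pi\circ\sigma_c)=\operatorname{avg}_l\,d(\pi(i_l),\pi(i_l+s_l)),
\qquad
\operatorname{avg}_l\,s_l\le g(\sigma_c\mathcal S).
$$

A chord of width $s$ shortcuts $s$ edges of the tour, which gives the upper bound.

**Theorem 1** (BCD Upper Bound). *For every assignment $\pi$ and every $c$ coprime to $n$,*

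$$
\varphi(\pi\circ\sigma_c)\le B(\pi)\,g(\sigma_c\mathcal S).
$$

The relabeled graph is never constructed, so we need not show that it is circulant. In fact, the proof applies to arbitrary edge sets if $S^{(l)}$ denotes the set of differences that occur in round $l$.

### 4.2. Approximation Ratio Analyses

Applying Theorem 1 to the first-stage tour gives the worst-case ratio.

**Theorem 2** (Worst-Case Ratio). *If $B^*\le\varphi^*$, then BTSP-MSR satisfies $\varphi(\pi^*)\le2g^*\varphi^*$.*

The refinement concerns random node positions $u_0,\dots,u_{n-1}$ in a Euclidean space, not all equal. It uses the two assumptions of Hata & Niwa.

**Assumption 1** (Euclidean Delays). There are constants $\kappa>0$ and $b\ge0$ with $d(p,q)=\kappa\|u_p-u_q\|+b$.

**Assumption 2** (Bounded Correlation). Define

$$
e_i=\frac{u_{\pi_1(i+1)}-u_{\pi_1(i)}}{\max_j\|u_{\pi_1(j+1)}-u_{\pi_1(j)}\|},
\qquad
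h(s)=2\max_{i\in V}\sum_{0\le j<k<s}\langle e_{i+j},e_{i+k}\rangle .
$$

The constants $\delta\in(0,1)$ and $\beta>0$ satisfy $\Pr(h(s)\le\beta)\ge1-\delta$ for each $s\in\bigcup_l\sigma_{c^*}S^{(l)}$.

When $h(s)\le\beta$, a chord of width $s$ has Euclidean length at most $\sqrt{s+\beta}$ times that of the longest tour edge. Inserting this estimate into Lemma 1 gives the following result.

**Theorem 3** (Euclidean Ratio). *Let $\pi_1$ be any tour for which Assumptions 1 and 2 hold. With probability at least $1-|\mathcal S|\delta$,*

$$
\varphi(\pi^*)\le\sqrt{g^*+\beta}\,\bigl(B(\pi_1)-b\bigr)+b.\tag{2}
$$

*Suppose also that*

$$
\text{(R)}\quad B^*\le\varphi^*,
\qquad\qquad
\text{(P)}\quad B(\pi_1)-b\le2(B^*-b).
$$

*Then, on the same event,*

$$
\varphi(\pi^*)\le2\sqrt{g^*+\beta}\,(\varphi^*-b)+b.\tag{3}
$$

*The Parker–Rardin tour used by BTSP-MSR always satisfies (P).*

Thus (3) holds for BTSP-MSR under the same hypothesis (R) as Theorem 2. Any other 2-approximation algorithm also satisfies (P) if $b=0$, or if it is run on the Euclidean distances.

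The original formal statement asserts (3) for an arbitrary 2-approximate tour and does not list (R). Its proof reaches (2) and then uses $B(\pi_1)-b\le2(\varphi^*-b)$, which is what (R) and (P) supply. Sec. 5 shows that (3) is false if either condition is omitted.

### 4.3. A Direct Argument for Exponential Graphs

Let $k=\lceil\log_2n\rceil$. The exponential graph uses the widths $1,2,\dots,2^{k-1}$ in a single round. The 1-peer exponential graph uses them one at a time over $k$ rounds. In both, any two nodes are joined by a path that uses each width at most once, so the optimal BCD controls every physical delay.

**Proposition 1** (Logarithmic Ratio). *For these two topologies, every assignment $\pi$ satisfies $\varphi(\pi)\le k\varphi^*$. Under Assumption 1, it also satisfies $\varphi(\pi)-b\le k(\varphi^*-b)$. If $n\ge87$, then $k\le2\sqrt{g^*}\le2g^*$.*

The proof is in Appendix C and is independent of Theorems 1–3. For these topologies and $n\ge87$, the conclusion of Theorem 2 and the bound (3) therefore hold deterministically, without (R), (P) or Assumption 2.

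## 5. Counterexamples

Both examples have deterministic positions, $\kappa=b=1$, and $h(s)\le0$ for all relevant $s$. Hence Assumption 2 holds with $\beta=1/5$ for every $\delta$. In both, (3) fails with probability one.

**(E1) Condition (R) Cannot Be Dropped.**

**Setting.** Take the 1-peer exponential graph with $n=16$. Place the physical nodes $0,\dots,7$ at the point $0\in\mathbb R$ and the others at $1$. Every tour has bottleneck $2$, so $\pi_1=\mathrm{id}$ is optimal and satisfies (P). The only nonzero vectors $e_i$ are $e_7=1$ and $e_{15}=-1$, so $h(s)\le0$.

**Result.** No nonzero shift of $\mathbb Z_{16}$ preserves $\{0,\dots,7\}$. Under each $\sigma_c$, every round therefore has an edge between the two sites, and $\varphi(\pi^*)=2$.

Sending the even virtual nodes to one site and the odd ones to the other gives $\varphi^*\le(2+1+1+1)/4=5/4$. Also $g^*\le(1+2+4+8)/4=15/4$. The right side of (3) is thus at most $\frac12\sqrt{3.95}+1<2$.

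**(E2) Condition (P) Cannot Be Replaced by $B(\pi_1)\le2B^*$.**

**Setting.** Take $n=6$, $\tau=1$ and $S^{(0)}=\{1\}$, with positions $\{0,1,2\}\times\{0,1\}$. Then $\varphi=B$ and $\varphi^*=B^*=2$, so (R) holds. Moreover, $g^*=1$ and $h(1)=0$. Let $\pi_1$ be a tour that joins $(0,0)$ directly to $(2,1)$. It satisfies $B(\pi_1)=1+\sqrt5\le2B^*$.

**Result.** The only multipliers are $c\equiv\pm1$, so $\varphi(\pi^*)=1+\sqrt5$. The right side of (3) is $1+\sqrt{4.8}$, which is smaller.

## 6. Conclusion

The BCD of a relabeled tour is the average delay of $\tau$ chords whose average width is at most $g$. A linear estimate for one chord gives the upper bound and worst-case ratio of Hata & Niwa. A square-root estimate gives their Euclidean ratio, under two conditions that cannot be omitted.

## References

Assran, M., Loizou, N., Ballas, N., and Rabbat, M. Stochastic gradient push for distributed deep learning. *ICML*, 2019.

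Chinn, P. Z., Chvátalová, J., Dewdney, A. K., and Gibbs, N. E. The bandwidth problem for graphs and matrices—a survey. *Journal of Graph Theory*, 6:223–254, 1982.

Hata, N. and Niwa, K. Bottleneck communication delay minimization for communication-efficient decentralized learning. *ICML*, PMLR 306, 2026.

Hochbaum, D. S. and Shmoys, D. B. A unified approach to approximation algorithms for bottleneck problems. *Journal of the ACM*, 33:533–550, 1986.

Hromkovič, J., Müller, V., Sýkora, O., and Vrťo, I. On embeddings in cycles. Report MPI-I-91-122, Max-Planck-Institut für Informatik, 1991.

Parker, R. G. and Rardin, R. L. Guaranteed performance heuristics for the bottleneck traveling salesman problem. *Operations Research Letters*, 2:269–272, 1984.

Ying, B., Yuan, K., Chen, Y., Hu, H., Pan, P., and Yin, W. Exponential graph is provably efficient for decentralized deep training. *NeurIPS*, 2021.

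## A. Limitations

The original proof is already elementary, and our gain lies in removing its intermediate statements. We do not improve the ratios for general circulant topologies. We also do not determine which distributions of positions admit a small $\beta$.

## B. Proofs of Lemma 1 and Theorems 1–3 (Sec. 4.1–4.2)

### B.1. Proof of Lemma 1

Let $(i,j)\in E^{(l)}$ be a slowest edge of round $l$ under $\pi\circ\sigma_c$, and put $s_l=w(cj-ci)\in\sigma_cS^{(l)}$. Since $s_l\equiv\pm(cj-ci)$, the unordered pair $\{ci,cj\}$ has the form $\{i_l,i_l+s_l\}$, so this edge has delay $d(\pi(i_l),\pi(i_l+s_l))$. Averaging over $l$ and using $s_l\le\max\sigma_cS^{(l)}$ gives both claims. $\square$

### B.2. Proof of Theorem 1

The tour joins $\pi(i_l)$ to $\pi(i_l+s_l)$ by $s_l$ edges, each of delay at most $B(\pi)$. By Lemma 1 and the triangle inequality,

$$
\varphi(\pi\circ\sigma_c)\le\operatorname{avg}_l\,s_lB(\pi)\le B(\pi)\,g(\sigma_c\mathcal S).\qquad\square
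$$

### B.3. Proof of Theorem 2

By (1) and Theorem 1, $\varphi(\pi^*)\le g^*B(\pi_1)\le2g^*B^*\le2g^*\varphi^*$. $\square$

### B.4. Proof of Theorem 3

The denominator of $e_i$ equals $(B(\pi_1)-b)/\kappa$, and $\|e_i\|\le1$. Telescoping and then expanding the squared norm gives, for every chord,

$$
d(\pi_1(i),\pi_1(i+s))-b=(B(\pi_1)-b)\,\|e_i+\dots+e_{i+s-1}\|\le(B(\pi_1)-b)\sqrt{s+h(s)}.
$$

By the union bound, with probability at least $1-|\mathcal S|\delta$ we have $h(s)\le\beta$ for all $s\in\bigcup_l\sigma_{c^*}S^{(l)}$. On this event, (1), Lemma 1 and Jensen's inequality give

$$
\varphi(\pi^*)-b\le(B(\pi_1)-b)\operatorname{avg}_l\sqrt{s_l+\beta}\le(B(\pi_1)-b)\sqrt{g^*+\beta}.
$$

This is (2). Substituting (P) and then (R) gives (3).

Finally, consecutive nodes of the Parker–Rardin tour are joined by at most two edges of delay at most $B^*$ (Sec. 3(b)). The function $d(p,q)-b=\kappa\|u_p-u_q\|$ itself obeys the triangle inequality, so this tour satisfies (P). For $n=2$, every tour is optimal and (P) is trivial. $\square$

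## C. Proof of Proposition 1 (Sec. 4.3)

**Step 1: The ratio.** Let $\rho$ be an optimal assignment, and put $D_l=\max_i d(\rho(i),\rho(i+2^l))$ for $0\le l<k$. For the two topologies, $\varphi^*$ is respectively the maximum and the mean of the $D_l$. In both cases, $\sum_lD_l\le k\varphi^*$.

Every nonzero residue is a sum of distinct powers $2^l$ with $l<k$. By the triangle inequality, the delay between any two physical nodes is at most $\sum_lD_l$. Hence $\varphi(\pi)\le k\varphi^*$ for every $\pi$. Under Assumption 1, the same argument applies to the delay $d-b$, whose BCD is $\varphi-b$.

**Step 2: Comparison with $g^*$.** Choose integers $a_l\equiv c^*2^l\pmod n$ with $|a_l|=w(c^*2^l)$. Since $c^*$ is coprime to $n$, their subset sums represent all $n$ residues. These sums lie in an interval of length $\sum_l|a_l|$, so $\sum_l|a_l|\ge n-1$. As $g^*$ is the maximum or the mean of the $|a_l|$, we get $g^*\ge(n-1)/k$.

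For $87\le n\le128$, we have $k^3=343\le4(n-1)$. For $n>128$, we have $k\ge8$ and $k^3\le2^{k+1}\le4(n-1)$. In both cases $k^2\le4g^*$. Since $g^*\ge1$, it follows that $k\le2\sqrt{g^*}\le2g^*$. $\square$
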